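# Exact Learning of $\mathcal{EL}$ Ontologies in Polynomial Time with Completeness Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that arbitrary $\mathcal{EL}$ ontologies are exactly learnable in polynomial time from membership and completeness queries, provided that completeness queries may mention one role name outside the target vocabulary. A completeness query asks whether a hypothesis, which need not be sound, entails the target. If it does not, the teacher returns a missing consequence of its own choice. The output is an $\mathcal{EL}$ ontology over the target vocabulary that is logically equivalent to the target. The conditions on the queries cannot be dropped. Already for terminologies, a deterministic learner needs queries of superpolynomial total size if the extra role name is withheld, if completeness queries are answered without counterexamples, or if they are replaced by equivalence queries.

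## 1 Introduction

An ontology is usually written by a knowledge engineer who has to obtain its content from a domain expert. Konev, Lutz, Ozaki and Wolter [11] model this situation in Angluin's framework of exact learning [2]. The engineer is a *learner* who knows the vocabulary of a target ontology $\mathcal O$. The expert is a *teacher* who answers truthfully but may be as unhelpful as the rules permit. For $\mathcal{EL}$ the outcome has been negative. Ontologies with only concept names on the left of inclusions, or only on the right, are learnable in polynomial time, but $\mathcal{EL}$ ontologies in general are not [11]. The algorithm of Duarte, Konev and Ozaki [8] accordingly takes exponential time, and it is restricted to terminologies.

The dialogue that motivates the model consists of two questions [11, Section 1]; see also [12]. A *membership query* asks whether $\mathcal O$ entails an inclusion. A *completeness query* asks whether a hypothesis $\mathcal H$ entails $\mathcal O$ and, if not, requests a consequence of $\mathcal O$ that $\mathcal H$ misses. In Angluin's terminology this is a superset query. The formal results use *equivalence queries* instead, where the teacher may also object to a consequence of $\mathcal H$ that $\mathcal O$ lacks. The two coincide as long as $\mathcal O$ entails $\mathcal H$, as it does in the algorithms of [8, 11]. They differ when the learner overstates its hypothesis on purpose.

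In this paper we show that membership and completeness queries suffice to learn all $\mathcal{EL}$ ontologies in polynomial time, if completeness queries may use one additional role name (Theorem 2). The target may be cyclic and may have complex concepts on both sides of its inclusions. The extra role name appears neither in membership queries nor in the output. All queries are written in plain $\mathcal{EL}$, and a teacher who knows $\mathcal O$ can answer them in polynomial time. We also give one family of terminologies which shows that the extra symbol, the counterexamples, and the use of completeness rather than equivalence queries are each necessary (Theorem 3).

The main step is a procedure that determines everything $\mathcal O$ says about a given finite interpretation (Theorem 1). Its hypotheses assert infinitely many inclusions that hold in the interpretation built so far, so every counterexample improves that interpretation. Once a hypothesis is complete, pruning it yields small concepts that are equivalent to subconcepts of $\mathcal O$.

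**Related work.** The closest results are those of [8, 11]; see [14] for a survey. $\mathcal{ELH}$ terminologies are learnable in polynomial time if only the answers to instance queries over a fixed ABox have to be preserved [15]. $\mathcal{EL}$ concepts are learnable in polynomial time under a known ontology [9].

We reuse several ideas. Our outer loop follows the Horn learner of Angluin, Frazier and Pitt [3] and its adaptation by products in [11]. Our essential trees are modelled on the essential inclusions of [8, 11]. The inner procedure combines concept saturation [8, 11] with modal filtration [6], in the style of an observation table [1], and it alternates unravelling with pruning as in [7, 9]. The inclusions valid in a finite interpretation are studied in [5], and ontologies are fitted to examples by means of simulations in [10]. Our lower bound borrows from [11] the use of pairs of concept names with a hidden common consequence.

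## 2 Preliminaries

**Description logic.** $\mathcal{EL}$ *concepts* are built from $\top$ and concept names $A\in\mathsf{N_C}$ using $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. An *ontology* is a finite set of inclusions $C\sqsubseteq D$. As in [8], it is a *terminology* if every inclusion has a concept name on one side and no concept name is the left-hand side of two inclusions. The size $|\cdot|$ of a syntactic object is its length as a string, without sharing of subconcepts.

The semantics is standard, and entailment is decidable in polynomial time [4]. We write $C\sqsubseteq_{\mathcal O}D$ for $\mathcal O\models C\sqsubseteq D$ and then call $D$ a *consequence* of $C$. We use $\equiv_{\mathcal O}$ in the same way. An interpretation *extends* another if it contains all of its elements, labels and edges. Concepts stay true under extension. A pair in a direct product satisfies a concept iff both components do.

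An *atom* is a concept name or a concept $\exists r.F$. We regard a concept as a conjunction of atoms, its *conjuncts*. We write $\mathrm{sub}(C)$ for the set of subconcepts of $C$. For a syntactic object $x$, the set $\mathrm{fil}(x)$ of *fillers* consists of all $F$ such that some $\exists r.F$ occurs in $x$. Every concept $C$ is a labelled tree, which we also view as an interpretation $\mathcal I_C$. The subtree at a node $v$ is the concept $C_v$.

Let $d$ be an element of an interpretation $\mathcal I$. A concept $G$ is *$\mathcal O$-certain*, or just *certain*, at $d$ if $d\in C^{\mathcal I}$ for some $C\sqsubseteq_{\mathcal O}G$. Thus $G$ is certain at a node $v$ of $\mathcal I_C$ iff $C_v\sqsubseteq_{\mathcal O}G$. An atom $\exists r.G$ is *primitive* at $d$ if it is certain at $d$ and $G$ is not certain at any $r$-successor of $d$. An inclusion $C\sqsubseteq\exists r.G$ is *primitive* if $\exists r.G$ is primitive at the root of $\mathcal I_C$. The next lemma is a version of a well-known fact [13].

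**Lemma 1.** *If $\exists r.G$ is primitive at $d$, then some $\exists r.E$ occurring in $\mathcal O$ is certain at $d$ and satisfies $E\sqsubseteq_{\mathcal O}G$.*

*Proof.* Call $D$ certain at $E\in\mathrm{fil}(\mathcal O)$ if $E\sqsubseteq_{\mathcal O}D$. Let $\mathcal J$ have the domain $\Delta^{\mathcal I}\uplus\mathrm{fil}(\mathcal O)$. A concept name holds wherever it is certain. The $s$-edges are those of $\mathcal I$ and all $(x,E)$ such that $\exists s.E$ occurs in $\mathcal O$ and is certain at $x$.

By induction on concepts, every concept true at $x$ in $\mathcal J$ is certain at $x$, and the converse holds for subconcepts of $\mathcal O$. Hence $\mathcal J$ is a model of $\mathcal O$ that extends $\mathcal I$, and $d$ has an $r$-successor in $G^{\mathcal J}$. By primitivity this successor lies in $\mathrm{fil}(\mathcal O)$. □

**Subsumption learning framework.** The learner knows a finite vocabulary $\Sigma$ that contains the vocabulary of the target $\mathcal O$.

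- A *membership query* asks whether $\mathcal O\models\alpha$, for an inclusion $\alpha$ over $\Sigma$.
- A *completeness query* asks whether an ontology $\mathcal H$ is *complete*, that is, whether $\mathcal H\models\mathcal O$. If not, the teacher returns a *positive counterexample*: any inclusion entailed by $\mathcal O$ but not by $\mathcal H$.
- An *equivalence query* asks whether $\mathcal H\equiv\mathcal O$. If not, the teacher returns a positive counterexample or a *negative* one, which is entailed by $\mathcal H$ but not by $\mathcal O$.

Throughout, $N=|\mathcal O|+|\Sigma|$, and $m\ge1$ bounds the size of the counterexamples seen so far. Following [8, 11], an algorithm *learns in polynomial time* if it halts with an ontology equivalent to $\mathcal O$ against every truthful teacher, and at every moment has used time polynomial in $N$ and $m$. A teacher can always answer an incomplete hypothesis with an inclusion of $\mathcal O$, so completeness queries cannot force $m$ to be large.

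*Example 1.* Let $\mathcal O$ contain $B_i\sqsubseteq\exists r.E_i$ and $\bar B_i\sqsubseteq\exists r.E_i$ for $i\le n$, together with $\bigsqcap_i\exists r.E_i\sqsubseteq A$. Without mentioning any $E_i$, the teacher can return the $2^n$ inclusions $C_1\sqcap\dots\sqcap C_n\sqsubseteq A$ with $C_i\in\{B_i,\bar B_i\}$. With fresh names $Y_i$, all of them follow from $B_i\sqsubseteq Y_i$, $\bar B_i\sqsubseteq Y_i$ and $\bigsqcap_iY_i\sqsubseteq A$. An equivalence query for this hypothesis can be dismissed with the useless answer $B_1\sqsubseteq Y_1$. A completeness query cannot.

The next two lemmas deal with symbols outside $\Sigma$. Let $C^\Sigma$ result from $C$ by deleting, at every depth, the conjuncts $A$ with $A\notin\Sigma$ and $\exists s.F$ with $s\notin\Sigma$.

**Lemma 2.** *If $C\sqsubseteq D$ is a positive counterexample to $\mathcal H$, then so is $(C')^\Sigma\sqsubseteq D'$ for some $C'\in\mathrm{sub}(C)$ and some $\Sigma$-concept $D'\in\mathrm{sub}(D)$.*

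*Proof.* Choose a positive counterexample $C'\sqsubseteq D'$ with $C'\in\mathrm{sub}(C)$ and with $D'\in\mathrm{sub}(D)$ as small as possible. Then $D'$ is a concept name that is not a conjunct of $C'$, or the inclusion is primitive.

Every interpretation in which all $\Sigma$-symbols hold of all elements and pairs is a model of $\mathcal O$. In the first case, extending $\mathcal I_{C'}$ in this way shows that $D'\in\Sigma$. The same observation shows that consequences of $\Sigma$-concepts are $\Sigma$-concepts. So in the second case $D'$ is a $\Sigma$-concept by Lemma 1.

Now take any model of $\mathcal O$ and add an element $f$ that has all labels and all loops. Let the concept names outside $\Sigma$ hold everywhere, and let the roles outside $\Sigma$ lead from every element to $f$. This gives a model of $\mathcal O$ in which $C'$ and $(C')^\Sigma$ coincide and the old elements satisfy the same $\Sigma$-concepts as before. Hence $(C')^\Sigma\sqsubseteq_{\mathcal O}D'$. This inclusion implies $C'\sqsubseteq D'$, so $\mathcal H$ does not entail it. □

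**Lemma 3.** *Let $u\notin\Sigma$ be a role name, and let $\mathcal H$ be an ontology over $\Sigma$ and further concept names $X_1,\dots,X_k$. In polynomial time one can either detect that $\mathcal H$ entails all $\Sigma$-inclusions, or compute an ontology $\mathcal H'$ over $\Sigma\cup\{u\}$ that entails the same $\Sigma$-inclusions as $\mathcal H$.*

*Proof.* If $\mathcal H\models\top\sqsubseteq B$ for every $\Sigma$-concept $B$ of the form $A$ or $\exists r.\top$, then $\mathcal H$ entails all $\Sigma$-inclusions. Otherwise fix such a $B$ with $\mathcal H\not\models\top\sqsubseteq B$. Replacing $X_i$ by $\top$ where necessary, we may assume that $\mathcal H\not\models\top\sqsubseteq X_i$ for all $i$. Put $p=k+1$, and obtain $\mathcal H'$ by replacing each $X_i$ with
$$X_i'=\exists u^{p}.(B\sqcap\exists u^i.B),$$
where exponents denote nesting. A model of $\mathcal H'$ becomes a model of $\mathcal H$ when $X_i$ is interpreted as $X_i'$.

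Conversely, take a model of $\mathcal H$ in which $u$ is empty. After a disjoint union with canonical models, it has an element $d_1$ in $B$ and an element $d_0$ that is neither in $B$ nor in any $X_i$. A *copy* of an element is a new element with the same concept names and the same $\Sigma$-successors. For every element $x$, old or new, and every $X_i$ that holds at $x$, attach a new $u$-path $x,x_1,\dots,x_{p+i}$. Here $x_p$ and $x_{p+i}$ are copies of $d_1$, and the other $x_j$ are copies of $d_0$.

The result is a model of $\mathcal H$ in which old elements satisfy the same $\Sigma$-concepts as before. Copies of $d_0$ receive no paths. So if a new element in $B$ reaches an element in $B$ in $i$ steps along $u$, where $1\le i\le k$, it is the element $x_p$ of a path attached for $X_i$. Since $u$-predecessors are unique, $X_i$ and $X_i'$ coincide, and we have a model of $\mathcal H'$. □

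We may therefore use fresh concept names freely in completeness queries. By trying all pairs $C',D'$ in Lemma 2, we may also assume that counterexamples are over $\Sigma$. In Sections 3 and 4, concepts and interpretations are over $\Sigma$ unless stated otherwise, and all tests of $\sqsubseteq_{\mathcal O}$ are membership queries.

## 3 Completing interpretations

In this section we present Algorithm 1, which computes what is certain at the elements of a finite interpretation $\mathcal I$. It maintains finite sets $\mathcal D_0\subseteq\mathcal D$ of concepts, both closed under subconcepts. The other objects it uses are defined below.

---
**Algorithm 1** Completing an interpretation

**Input:** A finite interpretation $\mathcal I$
**Output:** $\mathcal U$, $\mathcal R$ and $\Theta$ as in Theorem 1

1. Set $\mathcal D_0=\mathcal D=\Sigma\cap\mathsf{N_C}$, start with no probes, and update
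2. **repeat**
3. &emsp;**while** the completeness query for $\mathcal H_{\mathcal G}$ returns a counterexample $C\sqsubseteq D$ **do**
4. &emsp;&emsp;Add $\mathrm{sub}(C)\cup\mathrm{sub}(D)$ to $\mathcal D_0$ and $\mathcal D$, and update
5. &emsp;Compute a forest $Q$ such that $\mathcal H_Q$ is complete (Lemma 7)
6. &emsp;Add $\mathrm{sub}(F_{q_t})$ to $\mathcal D$ for every $t\in W$, and update
7. **until** the update in line 6 is stable
8. **return** $\mathcal U$, $\mathcal R$, $\Theta$
---

**Probes and types.** A *probe* is an inclusion with a hole,
$$K\;=\;C\sqsubseteq\exists r_1.(G_1\sqcap\exists r_2.(G_2\sqcap\cdots\exists r_k.(G_k\sqcap\Box)\cdots)),\qquad k\ge1,$$
such that $C\sqsubseteq\exists r_1.G_1$ is primitive and $\mathcal O\models K[\top]$. Here $K[G]$ is the result of filling the hole with $G$.

The learner keeps a list of probes. With each probe $K$ it keeps a maximal set $t_K\subseteq\mathcal D$ such that $\mathcal O\models K[\bigsqcap t_K]$, found greedily. Let $W$ be the set of all these *types* $t_K$. We define a possibly empty interpretation $\mathcal G$ on $W$:

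- $t\in A^{\mathcal G}$ iff $A\in t$;
- $(t,t')\in r^{\mathcal G}$ iff every $\exists r.G\in\mathcal D$ with $G\in t'$ belongs to $t$.

An *update* consists of three steps.

(U1) Greedily extend every $t_K$ so that it is maximal in the current $\mathcal D$.

(U2) For every primitive $C\sqsubseteq\exists r.G$ with both sides in $\mathcal D_0$, add the probe $C\sqsubseteq\exists r.(G\sqcap\Box)$ unless it is already listed.

(U3) While there are $K$ and $\exists r.G\in t_K$ such that no $r$-successor of $t_K$ in $\mathcal G$ contains $G$, add the probe $K'=K[\bigsqcap t_K\sqcap\exists r.(G\sqcap\Box)]$.

By maximality, (U1) does not change the intersection of $t_K$ with the old $\mathcal D$. So $|W|$ never decreases. If $|W|$ stays the same, this intersection is a bijection between the new and the old types, and we identify them. The labels of $\mathcal G$ are then unchanged, and edges can only disappear. The update is *stable* if $|W|$ stays the same and no edge disappears.

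**Lemma 4.** *Every $t\in W$ equals $\{G\in\mathcal D\mid E\sqsubseteq_{\mathcal O}G\}$ for some $E\in\mathrm{fil}(\mathcal O)$. In a whole run, (U3) adds at most $N$ probes, and only $O(N^4)$ updates are not stable. After every update,*
$$t\in G^{\mathcal G}\iff G\in t\qquad\text{for all }t\in W\text{ and }G\in\mathcal D.\tag{1}$$

*Proof.* The inclusion $K[\bigsqcap t_K]$ is primitive, because $C\sqsubseteq\exists r_1.G_1$ is. Lemma 1 gives $E_1\in\mathrm{fil}(\mathcal O)$ with $C\sqsubseteq_{\mathcal O}\exists r_1.E_1$ and $E_1\sqsubseteq_{\mathcal O}G_1\sqcap\exists r_2.(\cdots)$.

Whenever $E\in\mathrm{fil}(\mathcal O)$ and $E\sqsubseteq_{\mathcal O}\exists r.G$, there is $E'\in\mathrm{fil}(\mathcal O)$ with $E\sqsubseteq_{\mathcal O}\exists r.E'$ and $E'\sqsubseteq_{\mathcal O}G$. It is supplied by a conjunct of $E$ or by Lemma 1. Continuing along the probe, we reach $E_k\in\mathrm{fil}(\mathcal O)$ with $\mathcal O\models K[E_k]$ and $E_k\sqsubseteq_{\mathcal O}\bigsqcap t_K$. Maximality of $t_K$ gives the first claim. In particular $|W|\le N$.

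In (U3), maximality gives $G\in t_{K'}$. If $G'\in t_{K'}$ and $\exists r.G'\in\mathcal D$, then $\mathcal O\models K[\bigsqcap t_K\sqcap\exists r.G']$, so $\exists r.G'\in t_K$. Thus $t_{K'}$ is an $r$-successor of $t_K$ that contains $G$, and it must be a new type. Hence (U3) applies at most $N$ times. While $|W|$ is constant, at most $N^3$ edges can disappear, which bounds the number of unstable updates.

Finally, (1) follows by induction on $G$. Conjunctions are handled by the first claim, and existential restrictions by (U3) and the definition of $r^{\mathcal G}$. □

**Rules.** A triple $(C,r,t)$ is a *rule* if $t=t_K$ for a probe $K=C\sqsubseteq\exists r.(G\sqcap\Box)$ added by (U2). Let
$$\mathcal R=\{C\sqsubseteq A\mid C\in\mathcal D_0,\ A\in\Sigma,\ C\sqsubseteq_{\mathcal O}A\}\cup\{C\sqsubseteq\exists r.\textstyle\bigsqcap t\mid(C,r,t)\text{ is a rule}\}.$$
Then $\mathcal O\models\mathcal R$. Obtain $\mathcal M$ from the disjoint union of $\mathcal I$ and $\mathcal G$ by applying the following steps exhaustively:

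- if $d$ satisfies $C$ and $C\sqsubseteq A\in\mathcal R$, add the label $A$ to $d$;
- if $d$ satisfies $C$ and $(C,r,t)$ is a rule, add an $r$-edge from $d$ to $t$.

Let $J_{r,t}$ be the union of the sets $C^{\mathcal M}$ over all rules $(C,r,t)$. These objects are recomputed after every update.

**Lemma 5.** *The construction of $\mathcal M$ adds no label or outgoing edge to an element of $W$. For $d\in\Delta^{\mathcal I}$, every label of $d$ in $\mathcal M$ is $\mathcal R$-certain at $d$ in $\mathcal I$, and so is $\exists r.\bigsqcap t$ whenever $d\in J_{r,t}$.*

*Proof.* If $s\in W$ satisfies $C\in\mathcal D_0$ in $\mathcal G$, then by Lemma 4 it contains all consequences of $C$ in $\mathcal D$. So the label or edge to be added is already present.

For the second claim we show an invariant of the construction: all labels of $d\in\Delta^{\mathcal I}$ are $\mathcal R$-certain at $d$, and so is $\exists r.\bigsqcap t$ for every $r$-edge from $d$ to some $t\in W$. This holds initially. By induction on $G\in\mathcal D$, using (1) for successors in $W$, it implies that $G$ is $\mathcal R$-certain at every $d\in\Delta^{\mathcal I}$ that currently satisfies $G$. Hence the next step preserves the invariant. □

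**Hypotheses.** A *pattern* is a finite graph $Q$ with role-labelled edges, together with

- a map $\lambda:Q\to W$ that sends $r$-edges to $r$-edges of $\mathcal G$, and
- a node $q_t$ with $\lambda(q_t)=t$ for each $t\in W$.

The graph $\mathcal G$ itself is a pattern, with $\lambda$ the identity and $q_t=t$.

Take fresh concept names $X_q$ for $q\in Q$ and $Y_d$ for $d\in\Delta^{\mathcal M}$. The intended reading of $Y_d$ is "satisfies some concept that is false at $d$". For $S\subseteq\Delta^{\mathcal M}$ let $P_S=\bigsqcap_{d\notin S}Y_d$. The ontology $\mathcal H_Q$ consists of the following inclusions, for all $A,r\in\Sigma$, $d\in\Delta^{\mathcal M}$, $t\in W$ and $q\in Q$.

(H1) $A\sqsubseteq Y_d$, if $d\notin A^{\mathcal M}$.

(H2) $\exists r.\bigsqcap\{Y_e\mid(d,e)\in r^{\mathcal M}\}\sqsubseteq Y_d$.

(H3) $P_{A^{\mathcal M}}\sqsubseteq A$.

(H4) $P_{J_{r,t}}\sqsubseteq\exists r.X_{q_t}$.

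(H5) $X_q\sqsubseteq P_{\{\lambda(q)\}}$, and $X_q\sqsubseteq\exists r.X_{q'}$ for every $r$-edge $(q,q')$ of $Q$.

To analyse $\mathcal H_Q$ we use an interpretation $\mathcal V_Q$. Its domain is the disjoint union of the set of all $\Sigma$-concepts, $\Delta^{\mathcal I}$ and $Q$. For elements of these three kinds put
$$\sigma(C)=C^{\mathcal M},\qquad\sigma(d)=\{d\},\qquad\sigma(q)=\{\lambda(q)\}.$$
An element $x$ has the label $A$ iff $\sigma(x)\subseteq A^{\mathcal M}$. The $r$-edges are

- the pairs $(C,C')$ such that $\exists r.C'$ is a conjunct of $C$,
- the $r$-edges of $\mathcal I$ and of $Q$, and
- the pairs $(x,q_t)$ with $\sigma(x)\subseteq J_{r,t}$, which we call *rule edges*.

Finally, $Y_d$ holds at $x$ iff $d\notin\sigma(x)$, and $X_q$ holds only at $q$.

**Lemma 6.** *$\mathcal V_Q$ is a model of $\mathcal H_Q$, and for $\Sigma$-concepts $C,D$ we have $\mathcal H_Q\models C\sqsubseteq D$ iff $C\in D^{\mathcal V_Q}$. Moreover, $\mathcal H_{\mathcal G}\models C\sqsubseteq D$ whenever $C,D\in\mathcal D_0$ and $C\sqsubseteq_{\mathcal O}D$.*

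*Proof.* For every $r$-edge $(x,y)$ of $\mathcal V_Q$, each $d\in\sigma(x)$ has an $r$-successor in $\mathcal M$ that lies in $\sigma(y)$. This is immediate for each kind of edge, and it gives (H2). The other inclusions hold by definition, because $P_S$ holds at $x$ iff $\sigma(x)\subseteq S$. An induction shows that $C\in C^{\mathcal V_Q}$. So $\mathcal H_Q\models C\sqsubseteq D$ implies $C\in D^{\mathcal V_Q}$.

Conversely, induction on $C$ with (H1) and (H2) shows that $\mathcal H_Q\models C\sqsubseteq Y_d$ for all $d\notin C^{\mathcal M}$. Write $\hat C=C$ and $\hat q=X_q$. Then $\mathcal H_Q\models\hat x\sqsubseteq P_{\sigma(x)}$ for every concept or pattern node $x$. By (H3)–(H5), $\mathcal H_Q$ entails $\hat x\sqsubseteq A$ for every label $A\in\Sigma$ of $x$, and $\hat x\sqsubseteq\exists r.\hat y$ for every $r$-edge $(x,y)$. By induction on $D$, it entails $\hat x\sqsubseteq D$ whenever $x\in D^{\mathcal V_Q}$.

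For the last claim we show $C\in D^{\mathcal V_{\mathcal G}}$ by induction on $D$. Conjunctions are clear. If $D$ is a concept name, then $C^{\mathcal M}\subseteq D^{\mathcal M}$ by construction of $\mathcal M$. Let $D=\exists r.G$. If $C$ has a conjunct $\exists r.C'$ with $C'\sqsubseteq_{\mathcal O}G$, apply the induction hypothesis. Otherwise (U2) provides a rule $(C,r,t)$ with $G\in t$. Then $(C,t)$ is a rule edge. By (1), $t$ satisfies $G$ in $\mathcal G$, and hence in $\mathcal V_{\mathcal G}$. □

**Pruning.** The graph $\mathcal G$ may have cycles, and edges that $\mathcal O$ does not justify. Completeness queries let us cut it down to small trees.

**Lemma 7.** *If $\mathcal H_{\mathcal G}$ is complete, then with polynomially many completeness queries in $N$ one can compute a pattern $Q$ such that $\mathcal H_Q$ is complete and $Q$ is a forest with roots $q_t$ and $O(N^2)$ nodes.*

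*Proof.* A *copy* of $t\in W$ is a new node $q$ with $\lambda(q)=t$ that has the same edges into $\mathcal G$ as $t$. Start with $\mathcal G$ and let $q_t$ be a copy of $t$. These copies form level 0.

In round $k=0,1,\dots$, go through the edges from level $k$ into $\mathcal G$, and delete each one whose deletion leaves $\mathcal H_Q$ complete. Then redirect every surviving edge to its own new copy of its target. These copies form level $k+1$. Stop when no edge survives, and discard $\mathcal G$, which is then unreachable.

Redirecting edges to copies does not change which $\Sigma$-concepts hold at the elements of $\mathcal V_Q$. So $\mathcal H_Q$ stays complete by Lemma 6.

After the deletions of round $k$, fix for each $C\sqsubseteq D\in\mathcal O$ a homomorphism from $\mathcal I_D$ to $\mathcal V_Q$ that sends the root to $C$. Together they use at most $N$ edges. Deleting a pattern edge changes nothing else in $\mathcal V_Q$, so an edge that they do not use would have been deleted when it was tested. Hence at most $N$ edges survive. Every path from a concept to level $k$ has length greater than $k$, so no edge survives when $k\ge N$. □

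For $s\in W$ let $F_s^0$ be the conjunction of

- the concept names in $s$, and
- for each pair $(r,t)$ with $s\in J_{r,t}$, one concept $C$ such that $(C,r,t)$ is a rule and $s\in C^{\mathcal M}$.

For the nodes $q$ of the forest define
$$F_q=F^0_{\lambda(q)}\sqcap\bigsqcap\{\exists r.F_{q'}\mid(q,q')\text{ is an }r\text{-edge of }Q\}.$$
By Lemma 5, $\lambda(q)$ satisfies $F_q$ in $\mathcal G$. Only members of $\mathcal D_0$ enter $F^0_s$, so $|F_q|=O(N^4m)$. In particular, these concepts do not grow from one iteration to the next.

**Theorem 1.** *Algorithm 1 halts after a number of completeness queries polynomial in $N$ and $|\Delta^{\mathcal I}|$, and it runs in time polynomial in $N$, $|\Delta^{\mathcal I}|$ and $m$. It returns:*

1. *a finite model $\mathcal U$ of $\mathcal O$ that extends $\mathcal I$, in which each $d\in\Delta^{\mathcal I}$ satisfies exactly the concepts that are certain at $d$ in $\mathcal I$;*
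2. *an ontology $\mathcal R$ with $\mathcal O\models\mathcal R$ such that $\mathcal I\models\mathcal R$ implies $\mathcal I\models\mathcal O$;*
3. *a set $\Theta$ of atoms $\exists r.F$, each of size $O(N^4m)$, such that*
   - *(a) if $\exists r.G$ is primitive at $d\in\Delta^{\mathcal I}$, then some $\exists r.F\in\Theta$ with $F\sqsubseteq_{\mathcal O}G$ is certain at $d$;*
   - *(b) for every $\exists r.F\in\Theta$, some $\exists r.E$ with $E\equiv_{\mathcal O}F$ occurs in $\mathcal O$.*

*Proof.* A stable update preserves $\mathcal G$ and all rules, so the sets $A^{\mathcal M}$ and $J_{r,t}$ can only grow. Together with $\mathcal I$ and $\mathcal G$, these sets determine $\mathcal H_{\mathcal G}$. After line 4 the new $\mathcal H_{\mathcal G}$ entails the counterexample, by Lemma 6. So if this update is stable, one of the sets grows strictly. This happens $O(N^2(|\Delta^{\mathcal I}|+N))$ times between two unstable updates. Every update in line 6 but the last is unstable. Lemmas 4 and 7 now give the bound on completeness queries. It follows that $\mathcal D$ and the probes have polynomial total size, which gives the time bound.

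Consider the state after the last update. This update is stable and leaves $\mathcal D_0$ unchanged. So it preserves $\mathcal G$, the rules, $\mathcal M$ and $\mathcal H_Q$, although the types may have gained members. By (1) we now have
$$F_{q_t}\in t\qquad\text{for all }t\in W.\tag{2}$$
Return the current $\mathcal R$. Let $\mathcal U$ be the restriction of $\mathcal V_Q$ to $\Sigma$ and to the set $\Delta^{\mathcal I}\cup Q$, which is closed under successors. It extends $\mathcal I$, and it is a model of $\mathcal O$ because $\mathcal V_Q\models\mathcal H_Q$ and $\mathcal H_Q$ is complete.

*Claim.* If $q\in G^{\mathcal U}$ for $q\in Q$, then $\mathcal R\models F_q\sqsubseteq G$. If $d\in G^{\mathcal U}$ for $d\in\Delta^{\mathcal I}$, then $G$ is $\mathcal R$-certain at $d$.

We use induction on $G$. Concept names are handled by the definition of $F^0_s$ and by Lemma 5. Conjunctions, and existential restrictions satisfied through edges of $Q$ or $\mathcal I$, are immediate. For a rule edge $(q,q_t)$ with role $r$, the concept $F_q$ includes some $C$ with $C\sqsubseteq\exists r.\bigsqcap t\in\mathcal R$. So $\mathcal R\models F_q\sqsubseteq\exists r.F_{q_t}$ by (2). For a rule edge $(d,q_t)$, the atom $\exists r.F_{q_t}$ is $\mathcal R$-certain at $d$ by Lemma 5 and (2). In both cases the induction hypothesis for $q_t$ finishes the proof of the claim.

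Point 1 follows, since certain concepts hold in every model of $\mathcal O$ that extends $\mathcal I$. For Point 2 let $\mathcal I\models\mathcal R$, $C\sqsubseteq D\in\mathcal O$ and $d\in C^{\mathcal I}$. Then $d\in D^{\mathcal U}$, so $D$ is $\mathcal R$-certain at $d$, and hence $d\in D^{\mathcal I}$.

For Point 3 let $\Phi_{d,r}=\{F_{q_t}\mid d\in J_{r,t}\}$. Put $\exists r.F$ into $\Theta$ if, for some $d\in\Delta^{\mathcal I}$, it is primitive at $d$ and $F$ is $\sqsubseteq_{\mathcal O}$-minimal in $\Phi_{d,r}$. Primitivity can be read off $\mathcal U$.

If $\exists r.G$ is primitive at $d$, it is satisfied in $\mathcal U$ through a rule edge. By the claim, $F\sqsubseteq_{\mathcal O}G$ for some $F\in\Phi_{d,r}$, which we may take to be minimal. Then $\exists r.F$ is certain at $d$, and it is primitive because $\exists r.G$ is. This proves (a).

For (b) let $\exists r.F$ be in $\Theta$ on account of $d$. Lemma 1 gives an atom $\exists r.E$ in $\mathcal O$ that is certain at $d$, with $E\sqsubseteq_{\mathcal O}F$. This atom is primitive at $d$ too, so $F'\sqsubseteq_{\mathcal O}E$ for some $F'\in\Phi_{d,r}$. Minimality of $F$ gives $E\equiv_{\mathcal O}F$. □

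## 4 Learning $\mathcal{EL}$ ontologies

We now present Algorithm 2. It maintains a set $\Gamma$ of atoms, which serve as right-hand sides, and a list $L_1,\dots,L_k$ of left-hand sides. Let $\Gamma(C)=\{b\in\Gamma\mid C\sqsubseteq_{\mathcal O}b\}$. The hypothesis of the main loop is always the $\Sigma$-ontology
$$\mathcal H=\{F\sqsubseteq b\mid F\in\mathrm{fil}(\Gamma)\cup\{L_1,\dots,L_k\},\ b\in\Gamma(F)\},$$
which is entailed by $\mathcal O$. The remaining notation is explained below.

---
**Algorithm 2** Learning $\mathcal{EL}$ ontologies

**Input:** The vocabulary $\Sigma$
**Output:** A $\Sigma$-ontology $\mathcal H$ with $\mathcal H\equiv\mathcal O$

1. Set $\Gamma=\Sigma\cap\mathsf{N_C}$
2. Empty the list, and call $\mathsf{Cover}(b)$ for every $b\in\Gamma$
3. **while** the completeness query for $\mathcal H$ returns a counterexample $C\sqsubseteq D$ **do**
4. &emsp;Call $\mathsf{Cover}(C)$, and compute $Z$ as in Lemma 9
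5. &emsp;**if** there is $i$ such that $Z\nvdash L_i$ and $(L_i,Z)$ has a witness **then**
6. &emsp;&emsp;For the least such $i$, replace $L_i$ by $\mathsf{Essential}(L_i,Z)$
7. &emsp;**else** append $\mathsf{Essential}(Z,Z)$ to the list
8. &emsp;Call $\mathsf{Cover}(L_i\otimes L_j)$ for all $i<j$
9. **return** $\mathcal H$
---

**Covering.** The call $\mathsf{Cover}(\mathcal I)$ runs Algorithm 1 on $\mathcal I$. If some $\exists r.F\in\Theta$ has no counterpart $\exists r.F'\in\Gamma$ with $F\equiv_{\mathcal O}F'$, it adds one such atom to $\Gamma$ and *restarts* Algorithm 2 at line 2. By Point 3(b) of Theorem 1 there are at most $N$ restarts, and $|\Gamma|\le2N$. The lemmas below concern a period without restarts, in which $\Gamma$ is fixed.

If the call returns, then $\mathcal I$ is *covered*: Point 3(a) holds with $\Gamma$ in place of $\Theta$. For a concept $C$, we use these terms to refer to $\mathcal I_C$. The fillers of a covered concept are covered.

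We say that $C$ *shows* $D$, written $C\vdash D$, if

- every concept name that is a conjunct of $D$ is a conjunct of $C$, and
- for every conjunct $\exists r.G$ of $D$, there is a conjunct $\exists r.C'$ of $C$ with $C'\sqsubseteq_{\mathcal O}G$.

This is subsumption without using $\mathcal O$ at the root. The relation is reflexive and transitive, implies $\sqsubseteq_{\mathcal O}$, and can be decided by membership queries. If $C$ is covered, then
$$C\sqcap\textstyle\bigsqcap\Gamma(C)\ \text{ shows every consequence of }C.\tag{3}$$

**Witnesses.** A *witness* for a pair $(C,C')$ is a concept that is shown by both $C$ and $C'$ and has a consequence that is not shown by both. A concept *violates* an inclusion if it shows the left-hand side but not the right-hand side.

Let $\mathcal U_C$ be the model that Algorithm 1 computes for $\mathcal I_C$. The interpretation $C\otimes C'$ consists of $\mathcal U_C\times\mathcal U_{C'}$ and a new element $\rho$. The labels of $\rho$ are the concept names that are conjuncts of both $C$ and $C'$. Its $r$-successors are the pairs of $r$-successors of the roots in $\mathcal I_C$ and $\mathcal I_{C'}$. By Point 1 of Theorem 1, $\rho$ satisfies $D$ iff both $C$ and $C'$ show $D$. The other elements form a model of $\mathcal O$.

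**Lemma 8.** *In polynomial time one can decide whether $(C,C')$ has a witness, and find one if so. A concept that does not show all its consequences violates an inclusion of $\mathcal O$.*

*Proof.* An inclusion entailed by $\mathcal O$ can fail in $C\otimes C'$ only at $\rho$. So a witness exists iff $C\otimes C'\not\models\mathcal O$. Run Algorithm 1 on $C\otimes C'$. By Point 2 of Theorem 1, a witness exists iff some inclusion of $\mathcal R$ fails, and then its left-hand side is one. For the second claim, $C$ is a witness for $(C,C)$, so an inclusion of $\mathcal O$ fails at $\rho$ in $C\otimes C$. □

**Lemma 9.** *From a positive counterexample $C\sqsubseteq D$ to $\mathcal H$ with $C$ covered, one can compute in polynomial time a concept $Z$ such that $(Z,Z)$ has a witness and, for every $i$, if $Z\vdash L_i$ then $Z$ shows all members of $\Gamma(L_i)$.*

*Proof.* Call $F$ *known* if $\mathcal H\models F\sqsubseteq G$ for every consequence $G$ of $F$. Every $F\in\mathrm{fil}(\Gamma)$ is known, by induction on $G$ for all such $F$ simultaneously. Indeed, $F$ is covered by line 2, and $\mathcal H$ entails $F\sqsubseteq F\sqcap\bigsqcap\Gamma(F)$. The latter concept shows $G$ by (3), and all its fillers lie in $\mathrm{fil}(\Gamma)$.

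For $F\in\{C\}\cup\mathrm{fil}(C)$, compute $F^*$ by starting with $F$ and exhaustively adding the members of $\Gamma(L_i)$ as conjuncts whenever the current concept shows $L_i$. If some $F^*$ fails to show a member of $\Gamma(F)$, take $Z=F^*$.

Suppose there is no such $F$. We show by induction on $F$ that each $F\in\{C\}\cup\mathrm{fil}(C)$ is known. Let $F'$ be any stage in the computation of $F^*$. Its fillers lie in $\mathrm{fil}(F)\cup\mathrm{fil}(\Gamma)$, so they are known. Therefore $F'\vdash G$ implies $\mathcal H\models F'\sqsubseteq G$. This yields $\mathcal H\models F\sqsubseteq F^*$. By assumption and (3), $F^*$ shows every consequence of $F$, so $F$ is known. For $F=C$ this contradicts $\mathcal H\not\models C\sqsubseteq D$. □

**Essential trees.** A *$\Gamma$-tree* is a finite tree whose edges are labelled by roles and whose nodes are labelled by subsets of $\Gamma$. We identify a $\Gamma$-tree $L$ with the concept it denotes, but we do not count nodes inside its labels as nodes of $L$. We write $\ell(L)$ for the label of the root, and $L-v$ for the result of deleting a non-root leaf $v$. We call $L$ *essential* if the following hold.

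(E1) The label of each node $v$ is $\{b\in\Gamma\mid L_v\vdash b\}$. If $v$ is not the root, then $L_v$ shows all its consequences.

(E2) $\Gamma(L)\not\subseteq\ell(L)$.

(E3) For every non-root leaf $v$, $L$ shows all consequences of $L-v$.

**Lemma 10.** *If $(C,C')$ has a witness, then in polynomial time one can either restart or compute an essential tree $L=\mathsf{Essential}(C,C')$ such that $C\vdash L$, $C'\vdash L$, and $\ell(L)=\{b\in\Gamma\mid C\vdash b\text{ and }C'\vdash b\}$.*

*Proof.* Let $\Lambda$ be the required root label. Find a witness $D$ and call $\mathsf{Cover}(D)$. Then $\Gamma(D)\not\subseteq\Lambda$, since otherwise $C$ and $C'$ would both show all consequences of $D$, by (3).

Take the tree of $D$, label its root with $\Lambda$, and label every other node $v$ with $\Gamma(D_v)$. The resulting tree $L$ has $L_v\equiv_{\mathcal O}D_v$ at non-root nodes. Hence $C$ and $C'$ show $L$, and $L$ shows $D$, so (E2) holds. Delete leaves as long as (E2) is preserved. Then call $\mathsf{Cover}$ on $L$ and on every $L-v$.

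Deletions only weaken subtrees and do not change labels. So $C$ and $C'$ still show $L$, which gives (E1) at the root. The label of any other node $v$ is still $\Gamma(L_v)$, and (3) gives the rest of (E1). Finally, $\Gamma(L-v)\subseteq\Lambda$ for every non-root leaf $v$, so (3) gives (E3). □

**Lemma 11.** *An essential tree violates an inclusion of $\mathcal O$ and has at most $N$ nodes. A sequence $L^0,L^1,\dots$ of essential trees with $L^p\vdash L^{p+1}$ and $L^{p+1}\nvdash L^p$ for all $p$ has length $O(N^4)$.*

*Proof.* Let $L$ be essential and let $L'$ be any $\Gamma$-tree with $L\vdash L'$. We define a partial map $h$ from $L'$ to $L$, from the top down, such that $L_{h(v)}\vdash L'_v$. The root is mapped to the root. Let $h(v)$ be defined and let $v'$ be an $r$-successor of $v$. Then $L_{h(v)}$ has a conjunct $\exists r.G$ with $G\sqsubseteq_{\mathcal O}L'_{v'}$.

- If this conjunct is in the label of $h(v)$, leave $h$ undefined on the subtree at $v'$.
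- Otherwise $G=L_w$ for an $r$-successor $w$ of $h(v)$. Put $h(v')=w$. Then $L_w\vdash L'_{v'}$ by (E1).

By (E1), the label of $v$ is contained in that of $h(v)$. If $h$ is not surjective, it misses a non-root leaf $w$, and an induction from the leaves gives $L-w\vdash L'$. By (E3) we conclude:
$$h\text{ is surjective, or }L\text{ shows all consequences of }L'.\tag{4}$$

By (E1), (E2) and Lemma 8, $L$ violates some $C\sqsubseteq D\in\mathcal O$. Take for $L'$ the tree of $C$. By (4), $h$ is surjective, so $L$ has at most $N$ nodes.

Now let $L=L^p$ and $L'=L^{p+1}$. Then $\ell(L')\subseteq\ell(L)$, and this inclusion is strict for at most $|\Gamma|$ values of $p$. If the root labels agree, then (E2) for $L'$ and (E1) for $L$ give a consequence of $L'$ that $L$ does not show. So $h$ is surjective. Either $L'$ has more nodes than $L$, or $h$ is an isomorphism of the underlying trees. In the second case some label is strictly smaller in $L'$, because $L'\nvdash L$. The length is therefore at most $(|\Gamma|+1)\cdot N\cdot(N|\Gamma|+1)$. □

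**Lemma 12.** *Whenever line 8 is completed without a restart, the list has at most $N$ entries.*

*Proof.* We first show that the list satisfies the following invariant:
$$\text{if }i<j,\ L_i\vdash G\text{ and }L_j\vdash G,\text{ then }\Gamma(G)\subseteq\ell(L_j).\tag{5}$$
Suppose that position $j$ is replaced or appended, with new entry $L$. Let $i<j$, $L_i\vdash G$, $L\vdash G$ and $b\in\Gamma(G)$. Then $Z\vdash G$. Since $i$ was not chosen, $Z\vdash L_i$ or $(L_i,Z)$ has no witness. In the first case $b\in\Gamma(L_i)$, so $Z\vdash b$ by Lemma 9. In the second case $Z\vdash b$ because $G$ is not a witness.

If $L$ is appended, this gives $b\in\ell(L)$. If $L$ replaces $L_j$, then $L_j\vdash G$, so $L_j\vdash b$ by (5), and again $b\in\ell(L)$. The instances of (5) in which $j$ is the smaller index are preserved because $L_j\vdash L$. This proves the invariant.

Each $L_j$ violates some $C\sqsubseteq D\in\mathcal O$. It suffices to show that $L_i\nvdash C$ for all $i<j$, because then different entries violate different inclusions.

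Suppose that $L_i\vdash C$, and let $a$ be a conjunct of $D$ with $L_j\nvdash a$. In $L_i\otimes L_j$, the atom $a$ is certain at $\rho$ but not true there. At the successors of $\rho$, all certain concepts are true. So $a$ is a concept name or is primitive at $\rho$. Since $L_i\otimes L_j$ is covered, some $b\in\Gamma$ with $b\vdash a$ is certain at $\rho$. This means that $b\in\Gamma(G)$ for some $G$ shown by both $L_i$ and $L_j$. By (5), $b\in\ell(L_j)$, so $L_j\vdash a$, a contradiction. □

These lemmas give our main result.

**Theorem 2.** *$\mathcal{EL}$ ontologies are exactly learnable in deterministic polynomial time from membership queries over $\Sigma$ and completeness queries over $\Sigma\cup\{u\}$, where $u$ is a single additional role name. The output is an $\mathcal{EL}$ ontology over $\Sigma$ that is logically equivalent to the target.*

*Proof.* We always have $\mathcal O\models\mathcal H$, and $\mathcal H\models\mathcal O$ when Algorithm 2 returns.

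When line 6 replaces $L_i$ by $L$, we have $L_i\vdash L$. We also have $L\nvdash L_i$, because $Z\vdash L$ and $Z\nvdash L_i$. By Lemmas 11 and 12 there are $O(N^5)$ iterations between restarts, and so $O(N^6)$ in total. This bound does not depend on $m$, and every call of Algorithm 1 halts. So Algorithm 2 halts.

The atoms in $\Gamma$ have size $O(N^4m)$, and each $L_i$ has at most $N$ nodes. Each $Z$ is a subconcept of a counterexample conjoined with members of $\Gamma$. Hence all inputs of Algorithm 1 have size polynomial in $N$ and $m$, and Theorem 1 gives the time bound. Lemmas 2 and 3 reduce the fresh concept names to the role name $u$. □

## 5 Lower bounds

We show that the assumptions on the queries in Theorem 2 are needed. Fix $n\ge2$. The vocabulary $\Sigma$ has the concept names $A$ and $T$ and the *literals* $B_1,\bar B_1,\dots,B_n,\bar B_n$. Its roles are $s_1,\dots,s_n$ and one role $r_x$ for each literal $x$.

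We identify a set of literals with its conjunction. An *assignment* contains exactly one of $B_i,\bar B_i$ for each $i$. Let $V_i$ consist of all literals except $B_i$ and $\bar B_i$. A set of literals is *partial* if it is contained in some $V_i$, that is, if it contains no assignment.

Let $\mathcal O_0$ consist of the following inclusions, where $x$ ranges over the literals and $r$ over all roles:
$$\top\sqsubseteq T,\qquad T\sqsubseteq\bigsqcap_{i,j}\exists s_j.V_i\sqcap\bigsqcap_{i,x}\exists r_x.(V_i\setminus\{x\}),$$
$$\exists r_x.x\sqsubseteq A,\qquad\exists r.A\sqsubseteq A,\qquad A\sqsubseteq\bigsqcap_xx\sqcap\bigsqcap_r\exists r.A.$$
Note that $\mathcal O_0\models A\sqsubseteq D$ for every $\Sigma$-concept $D$. For each assignment $S$, the target $\mathcal O_S$ extends $\mathcal O_0$ by
$$B_j\sqsubseteq\exists s_j.S,\quad\bar B_j\sqsubseteq\exists s_j.S\quad(j\le n),\qquad x\sqcap\bigsqcap_j\exists s_j.S\sqsubseteq A\quad(x\notin S).$$
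This is a terminology of size $O(n^3)$. The teacher will imitate the exponentially large ontology
$$\mathcal O_*=\mathcal O_0\cup\{S\sqsubseteq A\mid S\text{ an assignment}\}.$$
We say that $S$ *occurs* in an inclusion if some node of one of its two trees carries exactly the literals in $S$.

**Lemma 13.** *Let $\alpha$ be a $\Sigma$-inclusion and let $S\ne S'$ be assignments.*

1. *$\mathcal O_S\models S'\sqsubseteq A$, but $\mathcal O_S\not\models S\sqsubseteq A$.*
2. *If $S$ does not occur in $\alpha$, then $\mathcal O_S\models\alpha$ iff $\mathcal O_*\models\alpha$.*
3. *If $\mathcal O_*\not\models\alpha$, then $\mathcal O_*\cup\{\alpha\}$ entails all $\Sigma$-inclusions.*
4. *$\mathcal O_S\cup\mathcal O_{S'}$ entails all $\Sigma$-inclusions.*

*Proof.* Call a concept *harmless* if no node carries $A$, the literals at each node form a partial set, and no $r_x$-successor carries $x$. Let $\mathrm{lit}(C)$ be the set of literals at the root of $C$.

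If $C$ is harmless, then $\mathcal O_0\models C\equiv\mathrm{lit}(C)$, by induction on $C$. If $C$ is not harmless, then $\mathcal O_*\models C\sqsubseteq A$. In that case also $\mathcal O_S\models C\sqsubseteq A$, unless $S$ occurs in $C$. The reason is that a non-partial set other than $S$ meets every pair $B_j,\bar B_j$ and contains a literal outside $S$.

Let $\mathcal J$ have the partial sets as elements. Each element is labelled with its literals and with $T$. It has $s_j$-edges to all partial sets and $r_x$-edges to all partial sets without $x$. Then $\mathcal J\models\mathcal O_*$.

Let $\mathcal J_S$ have the additional element $S$, with labels and outgoing edges defined in the same way. Add an $s_j$-edge to $S$ from every element that contains $B_j$ or $\bar B_j$. Only $S$ satisfies $\bigsqcap_j\exists s_j.S$, so $\mathcal J_S\models\mathcal O_S$. In both interpretations $A$ is empty. Point 1 follows.

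For Point 2 let $\alpha=C\sqsubseteq D$. Both ontologies entail $\alpha$ if $C$ is not harmless, or if $C$ and $D$ are harmless and $\mathrm{lit}(D)\subseteq\mathrm{lit}(C)$. In all other cases, the element $\mathrm{lit}(C)$ refutes $\alpha$ in both $\mathcal J$ and $\mathcal J_S$.

In Point 3, $C$ is harmless, so $\mathrm{lit}(C)\subseteq V_i$ for some $i$. Moreover, $D$ is not harmless or $\mathrm{lit}(D)\not\subseteq\mathrm{lit}(C)$. In either case $\mathcal O_*\cup\{\alpha\}$ entails $\mathrm{lit}(C)\sqsubseteq x$ for some literal $x\notin\mathrm{lit}(C)$. It therefore entails
$$\top\sqsubseteq\exists r_x.(V_i\setminus\{x\})\sqsubseteq\exists r_x.x\sqsubseteq A,$$
and hence every $\Sigma$-inclusion.

For Point 4, the union entails $\mathcal O_*$ by Point 1. It also contains $B_1\sqsubseteq\exists s_1.S$, which fails in $\mathcal J$. Now apply Point 3. □

**Theorem 3.** *Every deterministic learner for the terminologies $\mathcal O_S$ can be forced to pose queries of total size at least $2^n-1$. This holds even if it may combine membership queries with*

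- *completeness queries over $\Sigma$,*
- *completeness queries over any vocabulary that are answered only by "yes" or "no", and*
- *equivalence queries over any vocabulary.*

*All counterexamples have size $O(n^3)$, except that an equivalence query with symbols outside $\Sigma$ may be answered with one of its own inclusions.*

*Proof.* The teacher keeps a set of candidate assignments, initially all $2^n$. It answers each query correctly for all remaining candidates, after removing at most as many candidates as the size of the query. The $\mathcal O_S$ are pairwise inequivalent, so this proves the theorem. We may assume that every query has size less than $2^n$. The points cited below are those of Lemma 13.

A membership query is answered as for $\mathcal O_*$, and the assignments occurring in it are removed. This is correct by Point 2.

By Point 4, any hypothesis entails either all $\mathcal O_S$ or at most one. So a yes/no completeness query removes at most one candidate.

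For the remaining queries, let $\mathcal H$ be the hypothesis. If $\mathcal H$ fails to entail some inclusion of $\mathcal O_*$, the teacher returns it. By Point 1, this removes at most one candidate. Otherwise $\mathcal H\models\mathcal O_*$. Choose an assignment $S$ that does not occur in $\mathcal H$. Since $\mathcal H\models S\sqsubseteq A$, there is $\alpha\in\mathcal H$ with $\mathcal O_S\not\models\alpha$.

If $\mathcal H$ is over $\Sigma$, then by Points 2 and 3 it entails all $\Sigma$-inclusions. The teacher answers "yes" to a completeness query, and returns $\top\sqsubseteq A$ to an equivalence query. No candidate is removed.

This leaves equivalence queries with other symbols. The teacher returns $\alpha$ and removes the assignments that occur in $\mathcal H$. Suppose that $\mathcal O_{S'}\models\alpha$ for a remaining candidate $S'$. Lemma 2, with target $\mathcal O_{S'}$ and hypothesis $\mathcal O_S$, then gives a $\Sigma$-inclusion on which these two ontologies differ and in which neither $S$ nor $S'$ occurs. This contradicts Point 2. So $\alpha$ is a negative counterexample for all remaining candidates. □

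## 6 Conclusion

We showed that every $\mathcal{EL}$ ontology can be identified in polynomial time by asking whether inclusions hold and what a hypothesis misses, provided that hypotheses may be unsound and may use one extra role name. Without that name, or without counterexamples, this is impossible already for terminologies.

We have not optimised the polynomial or implemented the algorithm. The hypotheses of Section 3 are easy for a reasoner to check, but they are not meant to be read by a person. It remains to find smaller and more readable ones, and to determine whether the result extends to role inclusions, role chains and nominals.
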